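# Degree Bounds for $H_\infty$-Optimal Observer Design for Regular Systems with Commensurate Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the gain certified by the Linear PI Inequality (LPI) for observer design approaches the optimal $H_\infty$ gain as the polynomial degree $d$ grows. We consider *regular* plants: they are detectable and uniformly nonsingular, the disturbance does not feed through to the regulated output, and the optimal gain is positive. First, we show that with one delay, semiseparable kernels ($R_1\neq R_2$) give an excess of $O(\log^2 d/d^2)$. The same holds for commensurate delays if the history is stored in a cascade of equal segments. Next, we show that two choices made by Wu, Shivakumar, Peet and Hua each prevent this rate. The restriction $R_1=R_2$ forces an excess of at least $c/d$ on a plant with one delay. Using one transport equation per delay forces the same excess on a plant with two delays, even when $R_1\ne R_2$. Finally, we construct a one-delay plant with excess at least $c/d^2$ for all polynomial kernels, so the exponent 2 is optimal.

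## I. Introduction

Convex conditions for observer design in time-delay systems search over operators with polynomial kernels. The degree of these polynomials sets both the accuracy of the design and its cost. Specifically, consider

$$
\begin{aligned}
\dot x(t)&=\sum_{j=0}^K\big(A_jx(t-\tau_j)+B_jw(t-\tau_j)\big),\qquad z(t)=\sum_{j=0}^KC_{1j}x(t-\tau_j),\\
y(t)&=\sum_{j=0}^K\big(C_{2j}x(t-\tau_j)+D_{2j}w(t-\tau_j)\big),
\end{aligned}\tag{1}
$$

where $0=\tau_0<\dots<\tau_K$, $x(t)\in\mathbb R^n$ is the state, $w(t)\in\mathbb R^r$ is the disturbance, $y$ is measured and $z$ is to be estimated.

Wu, Shivakumar, Peet and Hua [1] posed this problem as an LPI over Partial Integral (PI) operators. They use one transport equation for each delay. Their Theorem 3 also requires the two integral kernels to coincide, $R_1=R_2$, so that the operator can be inverted in closed form. On two examples, they match a Padé approximation to four decimals. An inversion formula for $R_1\neq R_2$ has since become available [2], so it is natural to ask how much is gained by dropping the restriction.

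The closest convergence results concern analysis. For stability with one delay, the Legendre LMIs of [3] become necessary at an explicit order [4]. For the $H_2$ norm with one delay, super-geometric convergence of Legendre discretizations is reported in [5]. We know of no upper or lower rate for $H_\infty$ synthesis with semiseparable kernels.

Our results for regular plants (Section II-A) are as follows. The excess is the certified gain minus the optimal gain.

| Delays | History | Kernels | Excess at degree $d$ |
|---|---|---|---|
| one | as in [1] | $R_1=R_2$ | $\ge c/d$ for Example 1 |
| two | as in [1] | general | $\ge c/d$ for Example 2 |
| one | as in [1] | general | $O(\log^2d/d^2)$ for every plant, $\ge c/d^2$ for Example 3 |
| commensurate | cascade | general | $O(\log^2d/d^2)$ for every plant |

Thus accuracy $\varepsilon$ can require degree $c/\varepsilon$ in [1], whereas degree $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ suffices after two changes, both of which are needed. The lower bounds concern the certified gain, not the true gain of the resulting observer. The upper bound counts the degree of the operator variables, not that of a sum-of-squares certificate for the inequalities.

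The proofs use several classical tools: the required supply of Willems [6], lifting [7], the projection lemma [8], and polynomial approximation of fast exponentials [9], [10]. The cascade is a form of delay partitioning [11].

### A. Notation

We write $|\cdot|$ for Euclidean and $\ell_2$ norms, $|a|_\Theta^2=a^T\Theta a$, and $\|\cdot\|$ for $L_2$ and operator norms. Positive constants $C,c$ depend only on the plant. Let $\mathbb X=\mathbb R^n\times L_2([-1,0];\mathbb R^{K(n+r)})$. A self-adjoint PI operator on $\mathbb X$ has the form

$$
\mathcal P\begin{bmatrix}x\\ \phi\end{bmatrix}(s)=\begin{bmatrix}Px+\int_{-1}^0Q\phi\\[2pt] Q(s)^Tx+R_0(s)\phi(s)+\int_{-1}^sR_1(s,\theta)\phi(\theta)d\theta+\int_s^0R_2(s,\theta)\phi(\theta)d\theta\end{bmatrix}.
$$

We call $R_0$ the *multiplier*. The operator has *degree $d$* if $Q,R_0,R_1,R_2$ are polynomials of degree at most $d$ in each variable. The subspace $\mathbb X_d\subset\mathbb X$ consists of the states whose $\phi$ is a polynomial of degree at most $d$.

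## II. The LPI for Time-Delay Systems

In this section, we define the optimal gain and state the LPI for two representations of the history.

### A. Regular Plants

Let $\Delta(\lambda)=\lambda I-\sum_jA_je^{-\lambda\tau_j}$ and $B(\lambda)=\sum_jB_je^{-\lambda\tau_j}$, and define $C_1,C_2,D_2$ in the same way as $B$. An estimator $\hat z=Fy$ is *admissible* if $F$ and $J=(C_1-FC_2)\Delta^{-1}$ belong to $H_\infty$. This says that process and sensor disturbances have a bounded effect on the error. The error due to $w$ is $Ew$, where $E=JB-FD_2$. The *optimal gain* $\gamma_*$ is the infimum of $\|E\|_\infty$ over admissible estimators.

The plant (1) is *regular* if the following hold.

- **(R1)** There are $J_0,F_0\in H_\infty$ with $J_0\Delta+F_0C_2=I$.
- **(R2)** The matrix $\Sigma=\begin{bmatrix}\Delta&-B\\ C_2&D_2\end{bmatrix}$ satisfies $\Sigma(i\omega)\Sigma(i\omega)^*\succeq cI$ for all real $\omega$.
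- **(R3)** $\gamma_*>0$.

Conditions (R1) and (R2) are the usual detectability and nonsingularity assumptions of $H_\infty$ filtering.

### B. Two Representations of the History

The state is $X=(x,\phi)$ with $\phi=(\phi_1,\dots,\phi_K)$. Put $u=\phi(-1)$ and $v=(x,w,u)$. Replacing $(x,w)(t-\tau_j)$ by $u_j$ in (1) gives $\dot x=\mathsf Av$, $y=\mathsf Cv$ and $z=\mathsf Gv$.

The *parallel* representation, used in [1], is

$$
\partial_t\phi_j=\tau_j^{-1}\partial_s\phi_j,\qquad \phi_j(0)=(x,w).\tag{2}
$$

If the delays are commensurate, we may rescale time and insert zero matrices so that $\tau_j=j$. The *cascade* representation is then

$$
\partial_t\phi=\partial_s\phi,\qquad \phi(0)=\mathsf Sv:=(x,w,u_1,\dots,u_{K-1}).\tag{3}
$$

The two coincide when $K=1$. In either case, write $\dot X=(\mathsf Av,\partial_t\phi)$. The LPI asks for a coercive $\mathcal P$, a bounded $\mathcal Z$ and $\eta>0$ such that

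$$
2\langle X,\mathcal P\dot X+\mathcal Zy\rangle+|z|^2-\gamma^2|w|^2\le-\eta\big(\|X\|^2+|w|^2+|u|^2\big)\tag{4}
$$

for all $x,w$ and all $\phi\in H^1$ satisfying the boundary condition.

For (2), this is the inequality of [1, Thms. 2 and 3]. To see this, change the sign of $w$ there, set $X=\mathcal T\mathbf e+\mathcal B_Tw$, maximize over the auxiliary vector, and multiply by $\gamma$. Our lower bounds use only $\eta=0$, so they do not depend on how the strict inequality in [1] is read.

As in [1], a solution of (4) certifies gain $\gamma$ for the observer with distributed injection $\mathcal L=\mathcal P^{-1}\mathcal Z$. The cascade does not change the observer structure. If $L$ is the concatenation of its gains on $[-K,0]$, the gains $L_{2j}(s)=L(js)$ give the same observer in the form used in [1].

Let $\gamma_d^{\rm par}$ and $\gamma_d^{\rm cas}$ be the infima of $\gamma$ in (4) over $\mathcal P$ of degree $d$ and $\mathcal Z$ with range in $\mathbb X_d$.

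**Lemma 1.** *Suppose $\mathcal P\succeq0$ is a PI operator with $R_0\in L_\infty$ and square-integrable kernels, $\mathcal Z$ is bounded, and (4) holds with $\eta=0$. Let $V(X)=\langle X,\mathcal PX\rangle$. Then, for any $X(0)\in\mathbb X$ and $w\in L_2$,*

$$
V(X(T))\le V(X(0))+\int_0^T\big(\gamma^2|w|^2-|z|^2-2\langle X,\mathcal Zy\rangle\big)dt.\tag{5}
$$

*Furthermore, if $K=1$ and $\tau_1=1$, the block of $R_0$ acting on the history of $w$ satisfies $R_0^{ww}(s)\preceq\gamma^2I$ almost everywhere.*

*Proof.* For $H^1$ data satisfying the boundary condition, (5) is the integral of (4). Such data are dense, and both sides of (5) depend continuously on the data.

For the second claim, start from rest with $w(t)=\sqrt2\,\psi(t)\cos Mt$, where $\psi\in L_2(0,1)$, and let $M\to\infty$. On $[0,1]$, $x\to0$ uniformly, $X(t)\to0$ weakly and boundedly, and $y$ stays bounded in $L_2$. Hence the term in $\mathcal Z$ vanishes in the limit. The integral parts of $\mathcal P$ are compact, so they also vanish. By the Riemann–Lebesgue lemma, (5) with $T=1$ becomes

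$$\int_{-1}^0\psi(1+s)^TR_0^{ww}(s)\psi(1+s)\,ds\le\gamma^2\|\psi\|^2.\qquad\blacksquare$$

## III. Estimation with Semiseparable Kernels

In this section, the plant is regular, $\tau_j=j$, and we use the cascade (3). We first construct a storage operator that needs a penalty on $y$. We then turn it into a polynomial solution of (4).

### A. A Storage Operator

Add forcing terms to the cascade:

$$
\dot x=\mathsf Av+f,\qquad \phi(0)=\mathsf Sv+g.\tag{6}
$$

Let $\mathbb T$ be the Hilbert space of solutions $\zeta=(v,f,g)\in L_2(-\infty,0)$ of (6). Thus $u(t)=(\mathsf Sv+g)(t-1)$, and $\zeta$ ends at the state $\big(x(0),(\mathsf Sv+g)|_{[-1,0]}\big)$. For small $\varepsilon>0$ and a constant $\alpha_0$, put

$$
\gamma^2=\gamma_*^2+\alpha_0\varepsilon,\qquad \mu=\alpha_0/\varepsilon,\qquad \sigma=\gamma^2|w|^2-|z|^2+\mu|(y,f,g)|^2-\varepsilon|v|^2.
$$

**Lemma 2.** *There is $\alpha_0$, independent of $\varepsilon$, with the following property. For every $X\in\mathbb X$, the integral $\int_{-\infty}^0\sigma$ has a unique minimizer $\mathcal MX$ among the $\zeta\in\mathbb T$ ending at $X$. The minimum is $\langle X,\mathcal P_0X\rangle$, where $\mathcal P_0\succeq0$ and $\|\mathcal P_0\|+\|\mathcal M\|\le C/\varepsilon$. Moreover,*

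$$
2\langle X,\mathcal P_0\dot X\rangle\le\sigma\tag{7}
$$

*whenever $\phi\in H^1$ and (6) holds.*

*Proof.* An admissible estimator satisfies $[J\ \ F]\Sigma=[C_1\ \ {-E}]$. By (R2), $\|J\|_\infty$ and $\|F\|_\infty$ remain bounded as $\|E\|_\infty\to\gamma_*$.

For $\zeta\in\mathbb T$, the signal $u_j$ differs from $(x,w)(\cdot-j)$ by a finite sum of delayed components of $g$. Hence

$$\Delta x=Bw+f_1,\qquad y=C_2x+D_2w+f_2,\qquad z=C_1x+f_3,$$

with $\|f_k\|\le C\|(f,g)\|$. By causality, $z=Ew+Jf_1+F(y-f_2)+f_3$ on $(-\infty,0]$. The same calculation with $(J_0,F_0)$ expresses $x$. We obtain

$$
\|z\|\le\gamma_*\|w\|+C\|(y,f,g)\|,\qquad \|v\|\le C\|(w,y,f,g)\|.
$$

For $\alpha_0$ large, Young's inequality now gives $\int\sigma\ge\varepsilon\|\zeta\|^2$.

Every $X$ is reached by some $\zeta$ with $\|\zeta\|\le C\|X\|$. Indeed, take $\zeta=0$ before time $-1$. On $[-1,0]$, take $w=0$, let $x(t)$ be affine, and choose $f$ and $g$ to reach $X$. This proves the claims on $\mathcal M$ and $\mathcal P_0$.

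Finally, continue $\mathcal MX$ over $[0,t]$ with constant $w,f,g$. The result is a competitor for the state $X(t)$, so

$$\langle X(t),\mathcal P_0X(t)\rangle\le\langle X,\mathcal P_0X\rangle+\int_0^t\sigma.$$

Differentiating at $t=0$ gives (7). $\blacksquare$

The next lemma is proved in Appendix A. Here $O(\varepsilon^\infty)$ means $O(\varepsilon^k)$ for every $k$.

**Lemma 3.** *There is a self-adjoint PI operator $\widetilde{\mathcal P}_0$ of degree at most $C\varepsilon^{-1/2}$ such that $\|\widetilde{\mathcal P}_0-\mathcal P_0\|=O(\varepsilon^\infty)$.*

### B. Applying the Storage Operator to a Filtered State

The multiplier of $\mathcal P_0$ need not respect the bound in Lemma 1. We therefore apply $\mathcal P_0$ to a low-pass filtered copy of the state. This also makes approximation in operator norm sufficient.

**Theorem 4.** *Suppose the plant (1) is regular and $\tau_j=j$. Then there are $C$ and $d_0$ such that*

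$$
\gamma_d^{\rm cas}\le\gamma_*+C\frac{\log^2d}{d^2}\qquad\text{for all }d\ge d_0.
$$

*In particular, if $K=1$, the same bound holds for $\gamma_d^{\rm par}$.*

*Proof.* *Step 1: the filtered state.* Let $h=c_1\varepsilon$, with $c_1$ chosen below. Adjoin to the unforced cascade a finite-dimensional state $\bar v=(\bar x,\bar w,\bar u)$ with $h\dot{\bar v}=v-\bar v$. With $p(t)=e^{-t/h}$, define

$$
\bar\phi(s)=p(s+1)\bar u+\frac1h\int_{-1}^sp(s-\theta)\phi(\theta)\,d\theta,\tag{8}
$$

$$
\bar X=(\bar x,\bar\phi),\quad \bar y=\mathsf C\bar v,\quad \bar z=\mathsf G\bar v,\quad f=\frac{x-\bar x}{h}-\mathsf A\bar v,\quad g=\bar\phi(0)-\mathsf S\bar v.
$$

For any $C^1$ function $p$ in (8), integration by parts gives

$$
\begin{aligned}
h\,\partial_t\bar\phi(s)&=-p(s+1)\bar u+p(0)\phi(s)+\int_{-1}^sp'(s-\theta)\phi(\theta)\,d\theta,\\
(\partial_t-\partial_s)\bar\phi(s)&=-(p'+p/h)(s+1)\,\bar u.
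\end{aligned}\tag{9}
$$

For the exponential, $\partial_t\bar\phi=\partial_s\bar\phi=(\phi-\bar\phi)/h$. Thus $\bar X$ solves (6) with signals $(\bar v,f,g)$. Direct differentiation gives

$$
h\dot f=-f,\qquad h\dot g=-g,\qquad h\dot{\bar y}=y-\bar y.\tag{10}
$$

*Step 2: a storage functional.* Write $\mathsf Sv=(x,w,0,\dots,0)+\mathsf Nu$, where $\mathsf N$ is the block shift. Let $\Theta=\operatorname{diag}(\theta_jI)$ with $\theta_K=1$ and $\theta_j=1+4\theta_{j+1}$. Then, for all $a$ and $u$,

$$
2|a+\mathsf Nu|_\Theta^2-|u|_\Theta^2\le C|a|^2-|u|^2.\tag{11}
$$

Let $\rho$ be $\phi-\bar\phi$ with its $w$-channels set to zero. Define

$$
\begin{aligned}
W={}&\langle\bar X,\mathcal P_0\bar X\rangle+\gamma^2h|\bar w|^2+\frac{\alpha_1}{\varepsilon}\int_{-1}^0|\rho|_\Theta^2+\frac{\alpha_2h}{\varepsilon}|(\bar y,f,g)|^2\\
&+c_2\varepsilon\int_{-1}^0(2+s)|\phi|_\Theta^2+c_3\varepsilon h\big(|x|^2+|\bar v|^2\big).
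\end{aligned}
$$

Suppose $y=0$. By (7), (10) and (11), the derivatives of the first four terms are at most, respectively,

$$
\begin{gathered}
\gamma^2|\bar w|^2-|\bar z|^2+\mu|(\bar y,f,g)|^2-\varepsilon|\bar v|^2,\qquad \gamma^2\big(|w|^2-|\bar w|^2-|w-\bar w|^2\big),\\
\frac{\alpha_1}{\varepsilon}\big(C|x-\bar x|^2+C|g|^2-|\rho(-1)|^2\big),\qquad -\frac{2\alpha_2}{\varepsilon}|(\bar y,f,g)|^2.
\end{gathered}
$$

Since $z$ involves only $x$ and the $x$-channels of $u$,

$$
|z|^2-|\bar z|^2\le\frac\varepsilon4|\bar v|^2+\frac C\varepsilon\big(|x-\bar x|^2+|\rho(-1)|^2\big).
$$

Also, $|x-\bar x|^2\le Ch^2(|\bar v|^2+|f|^2)$ by the definition of $f$.

Choose $\alpha_1$ large, then $c_1$ small, then $\alpha_2$ large. The four derivatives and $|z|^2-\gamma^2|w|^2$ then sum to at most

$$
-\frac\varepsilon2|\bar v|^2-\gamma^2|w-\bar w|^2-\frac1\varepsilon|f|^2\le-c\varepsilon\big(|\bar v|^2+|x|^2+|w|^2\big).
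$$

By (11), the derivative of the fifth term is at most $c_2\varepsilon(C|(x,w)|^2-|u|^2-\|\phi\|^2)$. That of the sixth is at most $Cc_3\varepsilon(|v|^2+|\bar v|^2)$. Choosing $c_2$ and then $c_3$ small, we conclude that

$$
\begin{aligned}
W&\ge c\varepsilon^2\big(\|X\|^2+|\bar v|^2\big),\\
\dot W+|z|^2-\gamma^2|w|^2&\le-c\varepsilon\big(\|X\|^2+|\bar v|^2+|w|^2+|u|^2\big)\quad\text{when }y=0.
\end{aligned}\tag{12}
$$

*Step 3: polynomial kernels.* Regard $W$ as a function of $p$ and $\mathcal P_0$. By (9), $\dot W$ is a bounded quadratic form in $(X,\bar v,w,u)$. For the third term, this follows from

$$\frac d{dt}\int|\rho|_\Theta^2=|\rho(0)|_\Theta^2-|\rho(-1)|_\Theta^2+2\langle\rho,\Theta(\partial_t-\partial_s)\rho\rangle.$$

All coefficients are bounded by fixed powers of $1/\varepsilon$. Hence there is an absolute constant $k$ such that (12) survives, with smaller $c$ and for small $\varepsilon$, if $p$ changes by $\varepsilon^k$ in $C^1[0,1]$ and $\mathcal P_0$ changes by $\varepsilon^k$ in norm.

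Replace $\mathcal P_0$ by $\widetilde{\mathcal P}_0$ from Lemma 3. To replace $p$, we use Bernstein's theorem [9, Thm. 8.2]. A function that is analytic and bounded by $M$ in the Bernstein ellipse of parameter $\varrho$ is approximated at degree $D$ within $2M\varrho^{-D}/(\varrho-1)$. On the ellipse around $[0,1]$ with $\varrho=e^{\sqrt h}$, we have $|e^{-t/h}|\le e$. Approximating $p'$ and integrating therefore gives a suitable polynomial of degree $O(\varepsilon^{-1/2}\log(1/\varepsilon))$.

*Step 4: removing the filter state.* Let $\langle X,\mathcal PX\rangle=\min_{\bar v}W(X,\bar v)$. Degrees add up to constant factors under composition, and the minimization subtracts a finite-rank operator with polynomial kernels. So $\mathcal P$ is a coercive PI operator of degree $d\le C\varepsilon^{-1/2}\log(1/\varepsilon)$.

At the minimizer, $\partial_{\bar v}W=0$, so $2\langle X,\mathcal P\dot X\rangle=\dot W$. Hence (12) gives (4) whenever $y=0$.

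Only the third and fifth terms of $W$ contribute to the multiplier. Thus

$$R_0(s)=\alpha_1\varepsilon^{-1}\Theta_x+c_2\varepsilon(2+s)\Theta,$$

where $\Theta_x$ is $\Theta$ with its $w$-channels set to zero. If $x=0$ and $u^x$ denotes the $x$-channels of $u$, then (11) gives

$$
|\mathsf Sv|^2_{R_0(0)}-|u|^2_{R_0(-1)}+|z|^2-\gamma^2|w|^2\le\Big(C-\frac{\alpha_1}{\varepsilon}\Big)|u^x|^2+c_2\varepsilon\big(C|w|^2-|u|^2\big)-\gamma_*^2|w|^2.
$$

For small $\varepsilon$, this is negative definite in $(w,u)$. Lemma 7 in Appendix B now supplies $\mathcal Z$. Taking $\varepsilon=C\log^2d/d^2$ with $C$ large completes the proof. $\blacksquare$

## IV. Lower Bounds and Examples

In this section, we use the parallel representation of [1]. The first two examples show that Theorem 4 needs both general kernels and the cascade. The third shows that its exponent is optimal.

### A. Equal Kernels and Parallel Delay Lines

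Both examples in this subsection have $\dot x=-x+w_1$ and $z=x$.

*Example 1 (one delay).*
$$y_1(t)=w_2(t),\qquad y_2(t)=w_1(t)-2x(t)+w_2(t-1).$$

*Example 2 (delays 1 and 2).*
$$y_1(t)=w_3(t)-w_2(t-1),\qquad y_2(t)=w_1(t)-2x(t)+w_3(t-1)-w_2(t-2).$$

Both plants are stable, so (R1) holds. In each, $\Sigma$ has a $3\times3$ submatrix with determinant $1-\lambda$ and cofactors of size $O(1+|\lambda|)$ on the imaginary axis, so (R2) holds.

For every admissible estimator, the first entry of $E$ is $\frac12+\frac12(1-\lambda)J$, which equals $\frac12$ at $\lambda=1$. The estimator $\hat z(t)=\frac12(y_1(t-1)-y_2(t))$ has error $\frac12w_1$. Hence both plants are regular, with $\gamma_*=\frac12$.

The next result allows any basis and any bounded multiplier. Polynomials of degree $d$ correspond to $N=d+1$.

**Theorem 5.** *Suppose $\mathcal P$ and $\mathcal Z$ are as in Lemma 1. Suppose the entries of $R_1$ and $R_2$ lie in $\mathcal V\otimes\mathcal V$, where $\mathcal V\subset L_2[-1,0]$ has dimension at most $N\geq 1$. Suppose either that the plant is Example 1 and $R_1=R_2$, or that the plant is Example 2. Then*

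$$\gamma\ge\tfrac12+c/N$$

*for an absolute constant $c>0$.*

*Proof.* We may assume $\gamma\le1$. Put $\varepsilon=4\gamma^2-1$. The trajectory $x=e^t$, $w_1=2e^t$, with the other disturbances zero, has $y=0$ and state $e^tX_*$. By (5),

$$(e^{2T}-1)V(X_*)\le\varepsilon(e^{2T}-1)/2.$$

Hence $0\le V(X_*)\le\varepsilon/2$.

Next, for $\psi\in L_2(0,\frac12)$, we construct a state $X_\psi$ with

$$
V(X_\psi)\le\gamma^2\|\psi\|^2.\tag{13}
$$

*Example 1.* Let $X_\psi$ have $\psi(1+s)$ in its $w_2$-channel and zero elsewhere, and suppose this profile is orthogonal to $\mathcal V$. Since $R_1=R_2$, only the multiplier contributes to $V(X_\psi)$. Lemma 1 gives (13).

*Example 2.* Start from rest, apply $w_2=\psi$ and $w_1=w_3=0$, and stop at $t=1$. Then $y=0$ throughout. The final state is $X'+X_\psi$, where $X'$ is the profile $\psi(1+s)$ in the first line and $X_\psi$ is the profile $\psi(1+2s)$ in the second.

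These profiles are supported in $[-1,-\frac12]$ and $[-\frac12,-\frac14]$, respectively. Hence $\langle X_\psi,\mathcal PX'\rangle$ involves only $R_1$. It vanishes if $\psi(1+2s)$ is orthogonal to $\mathcal V$. In that case, (5) gives

$$V(X_\psi)\le V(X_\psi)+V(X')=V(X'+X_\psi)\le\gamma^2\|\psi\|^2.$$

In both examples, restart the clock at the state $aX_*+X_\psi$, where $a\in\mathbb R$, and set all disturbances except $w_1$ to zero. Then $y_1=0$ and $y_2=w_1-2x+\ell$. In Example 1, $\ell(t)=\psi(t)$ is supported in $I=(0,\frac12)$. In Example 2, $\ell(t)=-\psi(t-1)$ is supported in $I=(1,\frac32)$. In either case, $\ell$ can be any element of $L_2(I)$ orthogonal to a fixed subspace $\mathcal W$ of dimension at most $N$.

Choose $w_1=2x-\ell$, so that $y=0$ and $\dot x=x-\ell$. Then $x=ae^t+x_\ell$ with $\|x_\ell\|\le C\|\ell\|$ on $[0,\frac32]$. For $T\in\bar I$, (5) and (13) give

$$
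\begin{aligned}
0&\le2V(aX_*)+2V(X_\psi)+\int_0^T\big(\varepsilon x^2-4\gamma^2x\ell+\gamma^2\ell^2\big)dt\\
&\le C\varepsilon a^2-4\gamma^2a\int_0^Te^t\ell\,dt+C\|\ell\|^2.
\end{aligned}
$$

Since $a$ is arbitrary, $\big(\int_0^Te^t\ell\big)^2\le C\varepsilon\|\ell\|^2$. Subtracting two values of $T$ shows that, for every subinterval $I'\subset I$,

$$
\operatorname{dist}^2\big(e^t\mathbf 1_{I'},\mathcal W\big)\le C\varepsilon.
$$

Split $I$ into $2N$ equal subintervals. The functions $e^t\mathbf 1_{I'}$ are orthogonal, with squared norms at least $1/(4N)$. After normalization, their squared distances to $\mathcal W$ sum to at least $2N-N$. So one of the unnormalized functions has squared distance at least $1/(8N)$. Therefore $\varepsilon\ge c/N$. $\blacksquare$

### B. The Exponent Two Is Optimal

*Example 3 (one delay).*
$$\dot x=w_2,\qquad z=x,\qquad y_1(t)=w_2(t)-w_1(t-1),\qquad y_2(t)=x(t-1)+w_2(t-1).$$

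Condition (R1) holds with $J_0=(1-e^{-\lambda})/\lambda$ and $F_0=[0\ \ 1]$. Condition (R2) holds because $\det\Sigma=-(\lambda+1)e^{-2\lambda}$ and the cofactors are $O(1+|\lambda|)$ on the imaginary axis.

We claim that $\gamma_*=\sqrt2/\pi$. For $q\in L_2(0,1)$, consider the input

$$
w_1(t)=q(t),\qquad w_2(t)=q(t-1),\tag{14}
$$

with $q$ extended by zero. It keeps $y=0$ up to time 2. For $q(t)=\cos(\pi t/2)$, we have $\|w\|^2=1$ and $\|z\|^2=2/\pi^2$ on $[0,2]$. Hence $\gamma_*\ge\sqrt2/\pi$.

Conversely, for $G\in H_\infty$, put

$$U=J_0-e^{-\lambda}G,\qquad F=\Big[\,\frac U2\quad \frac{1+\lambda G}{\lambda+1}\,\Big].$$

This estimator is admissible, with $J=U+e^{-\lambda}F_2$ and $E=\frac12U[\,e^{-\lambda}\ \ 1\,]$. By Sarason's theorem [12], $\inf_G\|U\|_\infty$ is the norm of $J_0$ compressed to $L_2(0,1)$. That compression is the integration operator, whose norm is $2/\pi$. This proves the claim, and the plant is regular.

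**Theorem 6.** *For Example 3, there is $c>0$ such that $\gamma_d^{\rm par}\ge\gamma_*+c/d^2$ for all $d\ge1$.*

*Proof.* Since $\gamma_d^{\rm par}$ is nonincreasing, it suffices to consider large $d$. Suppose $\mathcal P$ has degree $d$ and satisfies (4) with $\gamma\le1$. Put $\varepsilon=\gamma^2-2/\pi^2$. Applying (5) to (14) with the cosine shows that $\varepsilon\ge0$.

Choose a polynomial $q$ of degree $d$ with $q(0)=1$, $q(1)=0$ and $|q(t)-\cos(\pi t/2)|\le C2^{-d}$ on $[0,1]$. A Taylor polynomial with a linear correction will do. Let $w^*$ be the input (14), $x^*$ its response, and $X^*$ its state at time $\frac32$.

On inputs that start from rest and keep $y=0$ up to time $\frac32$, define the quadratic form

$$
\mathcal D(w)=\int_{-\infty}^{3/2}\big(\gamma^2|w|^2-|z|^2\big)dt-V\big(X(\tfrac32)\big).
$$

By (5), $\mathcal D\ge0$. Applying (5) on $[\frac32,2]$ and using $V\ge0$ gives

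$$
\mathcal D(w^*)\le\int_0^2\big(\gamma^2|w^*|^2-|x^*|^2\big)dt\le\varepsilon+C2^{-d}.
$$

For $\psi\in L_2(\frac12,\frac32)$, let $w^\psi$ be the input $w_1(t)=\psi(t+1)$, $w_2(t)=\psi(t)$. It keeps $y=0$ up to time $\frac32$, and $\mathcal D(w^\psi)\le2\gamma^2\|\psi\|^2$. At time $\frac32$, its $w_1$-history is zero, its $w_2$-history is $\psi$, and its $x$-history is the primitive of $\psi$.

Let $\pi_0$ be the finite-dimensional component of $\mathcal PX^*$. Let $\pi_x$ and $\pi_2$ be its $x$- and $w_2$-channels, written as functions of $t=s+\frac32$. The bilinear form of $\mathcal D$ is then $\mathcal D(w^*,w^\psi)=\int\kappa\psi$, where

$$
\kappa(t)=2\gamma^2w_2^*(t)-\pi_2(t)-\pi_0-\int_t^{3/2}\big(x^*+\pi_x\big)d\theta.
$$

The Cauchy–Schwarz inequality for $\mathcal D$ gives

$$
\|\kappa\|^2\le2\gamma^2\big(\varepsilon+C2^{-d}\big).\tag{15}
$$

The function $\kappa$ is a polynomial of degree at most $3d+3$ on each side of $t=1$. The only discontinuity of $X^*$ is a unit jump in its $w_2$-channel at $s=-\frac12$. The $w_1$-channel is continuous there because $q(1)=0$. The integral terms of $\mathcal PX^*$ are continuous. Thus, by Lemma 1, the jump of $\kappa$ is

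$$
2\gamma^2-R_0^{w_2w_2}(-\tfrac12)\ge\gamma^2.
$$

One of the one-sided limits of $\kappa$ therefore has modulus at least $\gamma^2/2$. A polynomial $\chi$ of degree $k$ on an interval of length $\frac12$ satisfies $|\chi|^2\le2(k+1)^2\|\chi\|^2$ at the endpoints, as its Legendre expansion shows. Hence

$$\|\kappa\|^2\ge\frac{\gamma^4}{8(3d+4)^2}.$$

Together with (15), this gives $\varepsilon\ge c/d^2$ for large $d$. $\blacksquare$

## V. Conclusion

We have bounded the accuracy of LPI observer design for regular plants in terms of the polynomial degree. The condition of [1] can have an excess of at least $c/d$, and in the worst case neither a change of basis nor general kernels alone removes it. For commensurate delays, general kernels together with a cascade representation give $O(\log^2d/d^2)$, with the same observer structure. The exponent 2 cannot be improved, even for one delay. We have not closed the factor $\log^2d$ between Theorems 4 and 6, and we prove no upper bound for singular plants or incommensurate delays.

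## Appendix

### A. Approximating the Storage Operator

*Proof of Lemma 3.* We lift trajectories to the interval $[-1,0]$. For $\zeta\in\mathbb T$ ending at $(x,\phi)$, define the $\ell_2$-valued functions

$$
\mathbf x(s)=\big(x(s-k)\big)_{k\ge0},\qquad \mathbf a(s)=\big((w,f,u)(s-k)\big)_{k\ge0}.
$$

The forcing $g$ is determined pointwise in $s$ by

$$
g_0=\phi-\mathsf Sv_0,\qquad g_k=u_{k-1}-\mathsf Sv_k\quad(k\ge1).\tag{16}
$$

Thus $\mathbb T$ consists of the triples $(\mathbf x,\mathbf a,\phi)$ satisfying

$$
\mathbf x'=\mathbf A\mathbf x+\mathbf B\mathbf a\tag{17}
$$

and the junction conditions $\mathbf x_k(-1)=\mathbf x_{k+1}(0)$. Here $\mathbf A$ and $\mathbf B$ are bounded and independent of $\varepsilon$.

The cost is $\int\sigma=\mathcal S(\zeta,\zeta)$, where

$$\mathcal S(\tilde\zeta,\zeta)=\int_{-1}^0\langle\tilde\zeta(s),\boldsymbol\Phi\zeta(s)\rangle ds,\qquad \boldsymbol\Phi=\mu\mathbf Y^*\mathbf Y+\boldsymbol\Phi_0.$$

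The operator $\mathbf Y$ returns the sequences $(y,f,g)$, and $\|\mathbf Y\|+\|\boldsymbol\Phi_0\|\le C$.

Suppose $\mathbf x=0$ and $\phi=0$. Since $\mathsf N$ is nilpotent, (16) gives $|u|\le C(|w|+|g|)$ and $|z|\le C|g|$ in $\ell_2$. Because $\gamma\ge\gamma_*>0$, it follows for small $\varepsilon$ that

$$\boldsymbol\Phi_{aa}\succeq c(I+\mu\mathbf Y_a^*\mathbf Y_a).$$

Consequently,

$$
\|\boldsymbol\Phi_{aa}^{-1/2}\|\le C,\qquad \|\boldsymbol\Phi_{aa}^{-1/2}\boldsymbol\Phi_{ax}\|+\|\boldsymbol\Phi_{aa}^{-1/2}\boldsymbol\Phi_{a\phi}\|\le C\sqrt\mu.\tag{18}
$$

Given $\phi$, define $\zeta=(\mathbf x,\mathbf a,\phi)$ and a costate $\mathbf p$ by (17) and

$$
\mathbf p'=-\mathbf A^*\mathbf p-(\boldsymbol\Phi\zeta)_x,\qquad \mathbf B^*\mathbf p+(\boldsymbol\Phi\zeta)_a=0,\qquad \mathbf x(-1)=\mathbf p(-1)=0.
$$

Eliminate $\mathbf a$ and put $\xi=(\mathbf x,\mathbf p/\sqrt\mu)$. By (18), we obtain

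$$
\xi'=\mathbf H\xi+\mathbf G\phi,\qquad (\boldsymbol\Phi\zeta)_\phi=R\phi+\mathbf C\xi,
$$

with constant coefficients satisfying $\|\mathbf H\|\le C\sqrt\mu$ and $\|\mathbf G\|+\|\mathbf C\|+\|R\|\le C\mu$. Define

$$
\mathcal P_1(x,\phi)=\Big(0,\ R\phi(s)+\int_{-1}^s\mathbf Ce^{\mathbf H(s-\theta)}\mathbf G\phi(\theta)\,d\theta\Big).
$$

For any $\tilde\zeta\in\mathbb T$ ending at $\tilde X$, integrating the derivative of $\langle\tilde{\mathbf x},\mathbf p\rangle$ gives

$$
\mathcal S(\tilde\zeta,\zeta)=\langle\tilde X,\mathcal P_1(0,\phi)\rangle-\langle\tilde{\mathbf x}(0),\mathbf p(0)\rangle.\tag{19}
$$

Take $D=\lceil C\sqrt\mu\rceil$ with $C$ large. On $[-1,1]$, the Taylor polynomial of $e^{\mathbf Ht}$ of degree $D$ has error at most $2^{-D}=O(\varepsilon^\infty)$. Let $\Pi$ be the orthogonal projection onto $\mathbb X_D$, and let $X=(0,\phi)$ be a unit vector with $\Pi X=0$. Then

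$$
\xi(0)=\int_{-1}^0e^{-\mathbf H\theta}\mathbf G\phi(\theta)\,d\theta=O(\varepsilon^\infty).
$$

Let $\zeta_1$ have $\mathbf x_1(s)=-(1+s)\mathbf x(0)$ and $w=u=\phi=0$, with $f$ chosen to satisfy (17). Then $\|\zeta_1\|=O(\varepsilon^\infty)$. The $\mathbf x$-component of $\zeta+\zeta_1$ vanishes at both ends, so $\zeta+\zeta_1$ belongs to $\mathbb T$ and ends at $X$.

The minimizer $\mathcal M\tilde X$ is $\mathcal S$-orthogonal to all trajectories ending at zero. Using (19), the bound $\|\mathcal M\|\le C/\varepsilon$, and the estimate $|\tilde{\mathbf x}(0)|\le C\|\tilde\zeta\|$ that follows from (17), we get

$$
\langle\tilde X,\mathcal P_0X\rangle=\mathcal S(\mathcal M\tilde X,\zeta+\zeta_1)=\langle\tilde X,\mathcal P_1X\rangle+O(\varepsilon^\infty)\|\tilde X\|.
$$

Therefore $(\mathcal P_0-\widetilde{\mathcal P}_1)(I-\Pi)=O(\varepsilon^\infty)$, where $\widetilde{\mathcal P}_1$ is $\mathcal P_1$ with the exponential replaced by its Taylor polynomial. Finally,

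$$
\mathcal P_0=\Pi\mathcal P_0\Pi+\mathcal P_0(I-\Pi)+\big(\Pi\mathcal P_0(I-\Pi)\big)^*.
$$

Replace $\mathcal P_0$ by $\widetilde{\mathcal P}_1$ in the last two terms and take the self-adjoint part. The result is a PI operator of degree $O(D)$ within $O(\varepsilon^\infty)$ of $\mathcal P_0$. $\blacksquare$

### B. Constructing the Estimator Gain

We use the finite-dimensional projection lemma [8]. If a quadratic form is negative definite on the kernels of two linear maps $\xi$ and $y$, then adding $2\xi^TZy$ makes it negative definite for some matrix $Z$.

**Lemma 7.** *In the cascade representation, suppose $\mathcal P$ is self-adjoint of degree $d$ and (4) holds, with some $\eta>0$, whenever $y=0$. Suppose also that*

$$|\mathsf Sv|^2_{R_0(0)}-|u|^2_{R_0(-1)}+|z|^2-\gamma^2|w|^2<0$$

*for all nonzero $v$ with $x=0$. Then (4) holds for some $\mathcal Z$ with range in $\mathbb X_d$ and some $\eta>0$.*

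*Proof.* Let $\Psi=2\langle X,\mathcal P\dot X\rangle+|z|^2-\gamma^2|w|^2$. Integrate the kernel terms by parts along $\partial_s+\partial_\theta$. This direction is tangent to the diagonal, so the diagonal contributes nothing.

Thus $\Psi$ extends to a bounded form in independent variables $(X,w,u)$. Its value at $X=0$ is the expression displayed in the lemma. Its cross terms between $\phi$ and $(w,u)$ have polynomial kernels of degree at most $d$. By density, $\Psi$ is uniformly negative on $\{y=0\}$.

Write $X=\xi+\chi$ with $\xi\in\mathbb X_d$ and $\chi\perp\mathbb X_d$. The output $y$ does not depend on $\chi$, and $\Psi$ is uniformly negative in $\chi$ alone. Hence

$$\widetilde\Psi(\xi,w,u)=\max_\chi\Psi$$

is a finite-dimensional quadratic form, and it is negative definite on $\{y=0\}$. When $\xi=0$, the cross terms vanish and $\widetilde\Psi=\Psi(0,w,u)$, which is also negative definite.

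The projection lemma gives $\mathcal Z$ with range in $\mathbb X_d$ such that $\widetilde\Psi+2\langle\xi,\mathcal Zy\rangle$ is negative definite. Completing the square in $\chi$ gives (4). $\blacksquare$
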